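# Exact Smooth Surrogates for Hölder Regularizers: Existence, Minimal Overparametrization and Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-smooth regularizer can sometimes be replaced by a smooth penalty on a larger set of parameters without changing the local minima of the objective. Kolb, Müller, Bischl and Rügamer prove this when a suitable smooth variational form is given, and ask which regularizers have one. We show that every locally $\alpha$-Hölder regularizer on $\mathbb R^d$ does. A single $C^r$ parametrization with $d(\lfloor r/\alpha\rfloor+2)$ parameters serves the whole class. After a homeomorphic change of variables, the surrogate objective equals the original one plus a sum of squares. The parameter count is optimal up to two per coordinate, and no weaker modulus of continuity suffices. We also show that every norm is induced by plain weight decay, and we characterize the separable regularizers, continuous or not, that have a proper smooth variational form. Finally, a norm has a surrogate without spurious second-order stationary points for all convex losses if and only if its dual ball is a spectrahedron.

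## 1 Introduction and Background

Many estimators minimize a smooth loss plus a non-smooth regularizer. The non-smoothness produces the desired structure, such as sparsity or low rank, but it puts the problem outside the scope of smooth optimization.

### 1.1 Smooth Variational Forms

The identity $2|\beta|=\min\{u^2+v^2:uv=\beta\}$ turns an $\ell_1$ penalty into weight decay on two factors [2, 3]. Kolb et al. [1] develop this into a general framework. Their main theorem assumes that the regularizer is the minimum of a surrogate penalty over the fibers of a parametrization, that local minima on fibers are global, and that the minimizers form a lower hemicontinuous map. It concludes that the original and surrogate problems have matching local minima.

These hypotheses are verified in [1] for $\ell_{p,q}$ penalties with $p\le2$, the elastic net, SCAD, MCP and the transformed $\ell_1$ penalty. Existence for general regularizers is left open there (Section 2, after Definition 4).

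### 1.2 Our Contributions

We replace the conditional theorem by an unconditional one with a stronger conclusion. Specifically, we

- construct a $C^r$ surrogate for every locally Hölder regularizer. It preserves local minimizers bijectively, the homotopy type of every sublevel set, and the stationary points over the region where the regularizer is smooth (Theorem 1).
- prove that the Hölder condition, the finiteness of $r$ and, up to $2d$, the parameter count are optimal (Theorem 2).
- show that weight decay induces every norm, and more generally every positive homogeneous Hölder regularizer of degree $q<2$, with matching local minima (Theorem 3).
- give a necessary and sufficient condition for matching local minima (Lemma 1), and use it to classify separable regularizers, including $\ell_0$ (Theorem 4).
- determine the norms for which second-order stationarity can be transferred (Theorem 5).

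**Outline.** Section 2 contains the main result and Section 3 its optimality. Sections 4 and 5 treat homogeneous and separable regularizers. Section 6 concerns second-order stationary points. Section 7 discusses related work, and Section 8 concludes. The remaining proofs are in the appendix.

## 2 Set-Up and General Results

**Notation.** We write $|\cdot|$ for the Euclidean norm, $a\lesssim b$ for $a\le Cb$ with a constant $C$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Throughout, $r\ge1$ is an integer and $\alpha\in(0,1]$. A function is *locally $\alpha$-Hölder* if it is $\alpha$-Hölder on every bounded set.

In each dimension, fix a smooth probability density $\varphi$ supported in the unit ball, and put $f_t(x)=\int f(x+ty)\varphi(y)\,dy$. Thus $f_0=f$. If $f$ has $\alpha$-Hölder constant $H$ on the closed ball of radius $t>0$ about $x$, the standard mollifier estimates read

$$|f_t(x)-f(x)|\le Ht^\alpha,\qquad |D^n_{(x,t)}f_t(x)|\le C_nHt^{\alpha-n}\quad(n\ge1).\tag{1}$$

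We use without comment that a continuous bijection of $\mathbb R^n$ is a homeomorphism.

**Set-up.** Given a loss $L\ge0$, a regularizer $R:\mathbb R^d\to[0,\infty)$, unregularized parameters $\psi$ and $\lambda>0$, consider

$$P(\psi,\beta)=L(\psi,\beta)+\lambda R(\beta),\qquad Q(\psi,\xi)=L(\psi,K(\xi))+\lambda S(\xi).$$

The notions of variational form and equivalence below are those of [1].

**Definition 1 (Variational form).** A continuous pair $(K,S):\mathbb R^M\to\mathbb R^d\times[0,\infty)$ is a *form* of $R$ if
$$R(\beta)=\min\{S(\xi):K(\xi)=\beta\}\quad\text{for all }\beta\in\mathbb R^d.$$
The set of minimizers is denoted by $\Xi(\beta)$. The form is $C^r$ if $K$ and $S$ are. It is *proper* if $|K(\xi)|+S(\xi)\to\infty$ as $|\xi|\to\infty$.

**Definition 2 (Equivalence).** $P$ and $Q$ are *equivalent* if

- (a) their infima agree;
- (b) every local minimizer of $P$ is the image under $(\psi,\xi)\mapsto(\psi,K(\xi))$ of a local minimizer of $Q$ with the same value;
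- (c) every local minimizer of $Q$ maps to a local minimizer of $P$ with the same value.

We call a form *exact* if this holds for all continuous losses and all $\lambda>0$.

**A criterion for exactness.** Theorem 1 of [1] derives equivalence from two assumptions.

- **(A1)** Every local minimizer of $S$ on a fiber $K^{-1}(\beta)$ lies in $\Xi(\beta)$.
- **(A2)** If $\xi\in\Xi(\beta)$ and $\beta_n\to\beta$, then $\operatorname{dist}(\xi,\Xi(\beta_n))\to0$.

Condition (A2) forces $R$ to be continuous. Let **(A2′)** be the same condition, required only for sequences with $\limsup R(\beta_n)\le R(\beta)$.

**Lemma 1.** *A form is exact if and only if it satisfies (A1) and (A2′). If $R$ is continuous, an exact form gives equivalence for all losses, continuous or not.*

**A universal parametrization.** Fix a rational $\gamma$ with $r/\alpha<\gamma<\lfloor r/\alpha\rfloor+1$, and set
$$m=\lfloor\gamma\rfloor+1,\qquad M=d(m+1)=d(\lfloor r/\alpha\rfloor+2).$$
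By a theorem of Assouad ([12, Prop. 4.12]; see also [13, Cor. 4.2]), there is a curve $e:\mathbb R\to\mathbb R^m$ with

$$|e(x)-e(y)|\asymp|x-y|^{1/\gamma}\quad\text{for all }x,y\in\mathbb R.\tag{2}$$

The inverse of $e$ is flat to order $\gamma$, so its composition with an $\alpha$-Hölder function is flat to order $\alpha\gamma>r$. The task is to extend this observation to the ambient space without creating local minima on the fibers.

Let $E(x)=(e(x),0)\in\mathbb R^m\times\mathbb R$, $Z=E(\mathbb R)$ and $\rho=\operatorname{dist}(\cdot,Z)$. Points of $\mathbb R^m\times\mathbb R$ are written $(z,w)$.

**Lemma 2 (Scalar parametrization).** *There are continuous functions $k,\sigma$ on $\mathbb R^{m+1}$, of class $C^\infty$ off $Z$, with the following properties.*

- (a) *$\sigma\asymp\rho$. Off $Z$, $|D^j\sigma|\lesssim\rho^{1-j}$ and $|D^jk|\lesssim\rho^{\gamma-j}$ for $j\ge1$, and $\partial_wk\gtrsim\rho^{\gamma-1}$.*
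- (b) *$|k(\xi)-x|\lesssim|\xi-E(x)|^\gamma$ for all $\xi$ and $x$.*
- (c) *$\rho(z,w)\asymp|z-e(k(z,w))|$.*
- (d) *Each fiber $k^{-1}(\beta)$ is the graph of a Lipschitz function of $z\in\mathbb R^m$, with constant independent of $\beta$.*
- (e) *$\sigma$ is Lipschitz. The functions $k$ and $\sigma^\gamma$ are $C^r$, with derivatives vanishing on $Z$.*

For $\xi=(\xi_1,\dots,\xi_d)\in\mathbb R^M$ with $\xi_i=(z_i,w_i)$, define

$$K(\xi)=(k(\xi_1),\dots,k(\xi_d)).\tag{3}$$

A *gauge* is a Lipschitz $C^r$ function $\Delta:\mathbb R^d\to[0,1]$. Its positivity set will be the region where the regularizer needs no smoothing.

**Lemma 3 (Coordinates on the fibers).** *For each gauge $\Delta$ there is a map $U:\mathbb R^M\to\mathbb R^{md}$ such that $(K,U)$ is a homeomorphism of $\mathbb R^M$. Off the set $N=\{U=0,\ \Delta(K)=0\}$, the map $U$ is $C^r$ and $DU$ maps $\ker DK$ onto $\mathbb R^{md}$. At points with $U=0$ and $\Delta(K)>0$, the derivative $DK$ is surjective.*

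**Lemma 4 (Smoothing).** *Let $f:\mathbb R^d\to\mathbb R$ be locally $\alpha$-Hölder, and $C^r$ on an open, possibly empty, set $\Omega$. There is a gauge with $\{\Delta>0\}=\Omega$ such that, for the map $U$ constructed in Lemma 3, the functions*
$$f_{|U|^\gamma}(K),\qquad |U|^p\ \ (p>r),\qquad \Delta(K)|U|^2$$
*are $C^r$ on $\mathbb R^M$.*

**Theorem 1 (Universal smooth optimization transfer).** *Let $K:\mathbb R^M\to\mathbb R^d$ be the $C^r$ map (3), which depends only on $d,r,\alpha$. Let $R\ge0$ be locally $\alpha$-Hölder, and let $\Omega$ be any open, possibly empty, set on which $R$ is $C^r$. Then there is a map $V:\mathbb R^M\to\mathbb R^{M-d}$ such that $(K,V)$ is a homeomorphism of $\mathbb R^M$ and*
$$S=R\circ K+|V|^2\quad\text{is of class }C^r.$$
*Hence $(K,S)$ is a proper $C^r$ form of $R$, and for every loss and every $\lambda>0$,*

$$Q(\psi,\xi)=P(\psi,K(\xi))+\lambda|V(\xi)|^2.\tag{4}$$

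*Moreover:*

- (a) *$P$ and $Q$ are equivalent. Their local minimizers correspond bijectively, as do their strict local minimizers and their global minimizers.*
- (b) *For every $c$, the sets $\{Q\le c\}$ and $\{P\le c\}$ are homotopy equivalent. $Q$ is coercive if and only if $P$ is.*
- (c) *If $L$ is $C^1$, every stationary point of $Q$ has $V=0$. Those with $K(\xi)\in\Omega$ correspond bijectively to the stationary points of $P$ with $\beta\in\Omega$. If $r\ge2$ and $L$ is $C^2$, then at corresponding points $\nabla^2Q$ is congruent to the direct sum of $\nabla^2P$ and a positive definite matrix.*

*Proof.* Apply Lemma 4 to $R$. Let $H(s)$ be the Hölder constant of $R$ on the ball of radius $s$ about the origin. Choose a smooth nondecreasing $A$ with $\alpha A(s)\ge1+C_1H(\sqrt{2s})$ for $s\ge0$, and put
$$F(\beta,t)=R_t(\beta)+A(|\beta|^2+t^2)\,t^\alpha\qquad(t\ge0).$$
This function is continuous, $F(\beta,0)=R(\beta)$, and (1) gives $\partial_tF\ge t^{\alpha-1}$ for $t>0$. Define
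$$S=F(K,|U|^\gamma)+\Delta(K)|U|^2.$$
Since $\gamma\ge\alpha\gamma>r$, Lemma 4 shows that $S$ is $C^r$.

The excess
$$J(\beta,u)=F(\beta,|u|^\gamma)-R(\beta)+\Delta(\beta)|u|^2$$
is continuous. As a function of $|u|$, it increases strictly from $0$ to $\infty$. Thus $(\beta,u)\mapsto(\beta,\sqrt{J(\beta,u)}\,u/|u|)$, with $(\beta,0)$ fixed, is a homeomorphism. Its composition with $(K,U)$ is the required map $(K,V)$.

In the coordinates $(\beta,v)=(K,V)$, the surrogate is $P(\psi,\beta)+\lambda|v|^2$. This proves (a) and the statement on coercivity. Shrinking $v$ to zero retracts $\{Q\le c\}$ onto $\{P\le c\}\times\{0\}$ by a deformation, which completes (b).

For (c), suppose $U(\xi)\ne0$. By Lemma 3, some $\zeta\in\ker DK$ satisfies $DU\,\zeta=U$. The derivative of $Q$ along $\zeta$ is positive, so the point is not stationary.

If $U(\xi)=0$ and $K(\xi)\in\Omega$, Lemma 3 shows that $(K,U)$ is a local $C^r$ diffeomorphism. In these coordinates $Q=P+\lambda J$. The function $J$ is $C^r$ near the point, vanishes on $\{u=0\}$, and is at least $\Delta(\beta)|u|^2$. Its gradient therefore vanishes on $\{u=0\}$. For $r\ge2$, its Hessian there has only a $uu$ block, and this block is at least $2\Delta(\beta)I$. ∎

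The theorem covers every finite convex regularizer, with $\alpha=1$. It also covers $\ell_{p,q}$ and Schatten penalties with arbitrary positive exponents, overlapping groups, and sums, maxima, minima and linear precompositions of these. Table 1 summarizes our constructions.

| Regularizer | Surrogate penalty | Smoothness | Parameters |
|---|---|---|---|
| Locally $\alpha$-Hölder | Theorem 1 | $C^r$ | $d(\lfloor r/\alpha\rfloor+2)$ |
| Finite convex | Theorem 1 | $C^r$ | $d(r+2)$ |
| Any norm | Weight decay (Theorem 3) | $C^{1,1}$ | $4d+1$ |
| Separable, lower semicontinuous, locally finite $p$-variation | Theorem 4 | $C^r$ | $d(\lfloor rp\rfloor+2)$ |

*Table 1: Exact forms constructed in this paper.*

## 3 How Much Overparametrization Is Necessary

The lower bounds in this section apply to all forms, including those that are neither exact nor proper and those tailored to one regularizer. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$.

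**Theorem 2 (Optimality).** *There is a compact set $\mathcal C\subset\mathbb R$ such that the regularizers $R^\omega(\beta)=\sum_{i=1}^d\omega(\operatorname{dist}(\beta_i,\mathcal C))$ have the following properties.*

- (a) *For $\omega(t)=t^\alpha$, every $C^r$ form of $R^\omega$ has at least $dr/\alpha$ parameters. In particular, there is no $C^\infty$ form.*
- (b) *If $\limsup_{t\to0}\omega(t)/t^a=\infty$ for every $a>0$, then $R^\omega$ has no $C^1$ form.*

By subadditivity of $\omega$, the function $R^\omega$ has modulus of continuity $d\,\omega$. A modulus therefore guarantees a smooth form exactly when it is bounded near zero by a Hölder modulus. The smallest parameter count $M^*$ that suffices for all locally $\alpha$-Hölder regularizers satisfies
$$\frac{dr}{\alpha}\le M^*\le\frac{dr}{\alpha}+2d.$$

## 4 Weight Decay for Homogeneous Regularizers

The Hadamard forms of $\ell_{p,q}$ penalties use a squared Euclidean norm as the surrogate penalty. Homogeneity is enough to retain this feature.

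**Theorem 3 (Weight decay).** *Let $R$ be locally $\alpha$-Hölder and positive off the origin, with $R(t\beta)=t^qR(\beta)$ for $t>0$, where $0<q<2$.*

- (a) *For every $r$, and $M=d(\lfloor r/\alpha\rfloor+2)$, there is a map $\tilde K:\mathbb R^{M+1}\to\mathbb R^d$ such that $(\tilde K,|\cdot|^2)$ is an exact form of $R$. The map is positively homogeneous of degree $2/q$ and $C^r$ off the origin. It is $C^j$ everywhere for each integer $j\le r$ with $j<2/q$. If $q=1$ and $r\ge2$, its derivative is globally Lipschitz.*
- (b) *If $R$ has a $C^j$ form $(\tilde K,|\cdot|^2)$ with $j\ge2/q$, in any dimension, then $2/q$ is an integer. Moreover, $\{R\le1\}$ is the image of a Euclidean ball under a homogeneous polynomial map of degree $2/q$.*

Thus every norm is induced by weight decay under a $C^{1,1}$ parametrization. By (b), the smoothness threshold $2/q$ cannot be reached in general.

## 5 Separable and Discontinuous Regularizers

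For separable regularizers, the existence question for proper forms has a complete answer. Recall that $f$ has *finite $p$-variation* on $[a,b]$ if the sums $\sum_l|f(x_l)-f(x_{l-1})|^p$ are bounded over all partitions of $[a,b]$.

**Theorem 4 (Classification).** *Let $R(\beta)=\sum_iR_i(\beta_i)$ with arbitrary functions $R_i:\mathbb R\to[0,\infty)$. The following are equivalent.*

- (i) *$R$ has a proper $C^1$ form.*
- (ii) *For some $p\ge1$, every $R_i$ is lower semicontinuous and has finite $p$-variation on every compact interval.*
- (iii) *For every $r$, $R$ has a proper exact $C^r$ form.*

*In (iii), $d(\lfloor rp\rfloor+2)$ parameters suffice.*

The $\ell_0$ penalty satisfies (ii) with $p=1$. It is discontinuous, so none of its forms satisfies (A2), and the theorem of [1] cannot apply to it.

## 6 Second-Order Stationary Points

A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite. Theorem 1(c) transfers this property over the smooth region of $R$. For the Hadamard form of $\ell_1$ and a convex loss, all second-order stationary points are optimal, including those over the kinks [6]. We determine the norms for which any form can achieve this.

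**Theorem 5 (Spectrahedral dichotomy).** *Let $R$ be a norm with dual unit ball $B^\circ$. The following are equivalent.*

- (i) *$B^\circ$ is a spectrahedron: $B^\circ=\{g:I-\sum_ig_iA_i\succeq0\}$ for some symmetric matrices $A_i$.*
- (ii) *$R$ has a $C^2$ form with $S=|\cdot|^2$.*
- (iii) *$R$ has a $C^2$ form such that, for all convex $C^2$ losses $L(\beta)$ and all $\lambda>0$, every second-order stationary point of $Q$ maps to a global minimizer of $P$.*

For example, $\{g_1^4+g_2^4\le1\}$ is not a spectrahedron [19], and sections of spectrahedra are spectrahedra. So for $d\ge2$, every $C^2$ form of the norm $\|\beta\|_{4/3}$ has a spurious second-order stationary point for some convex loss. By Theorem 1, the same norm has $C^2$ forms without spurious local minima.

## 7 Related Work

**Explicit surrogate regularization.** The Hadamard form of $\ell_1$ goes back to Grandvalet [2]. Hoff [3] proves matching of local minima for $\ell_{2/k}$ penalties, and Ziyin and Wang [4] apply the idea to neural networks. Poon and Peyré [5] build solvers from overparametrized forms of structured penalties. The closest work is [1], whose framework we use. Ouyang et al. [6] analyze second-order stationary points for $\ell_1$. Xu et al. [7] extend the correspondence for $\ell_{2/k}$ to a weak notion of stationarity. Each of these works starts from particular penalties and parametrizations.

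| Reference | Regularizers with a constructed form | What is transferred |
|---|---|---|
| [3], [7] | $\ell_{2/k}$ | Local minima; weak stationarity in [7] |
| [6] | $\ell_1$ | Second-order stationarity, Kurdyka–Łojasiewicz exponents |
| [1] | $\ell_{p,q}$ with $p\le2$, and four separable families | Local minima |
| Theorem 1 | All locally Hölder | Local minima, sublevel topology, stationary points over $\Omega$ |

*Table 2: Comparison with earlier transfer results.*

**Optimization literature.** Levin, Kileel and Boumal [8] show that a parametrization of a set preserves local minima for all costs exactly when it is open. Lemma 1 is the analogue when the penalty is replaced as well. They also ask whether there are obstructions to parametrizations that map second-order stationary points to stationary points. Theorem 5 answers the corresponding question for norms and convex losses. Its positive direction is the factorization argument of Burer and Monteiro [18].

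**Analysis literature.** Pawłucki [9] makes a continuous definable map on a compact set $C^r$ by composing it with a $C^r$ triangulation adapted to that map. No extra variables are needed there, whereas Theorem 2 shows that they are needed for general Hölder functions.

Whitney [10] constructed a function that is not constant on a connected critical set. The idea of obtaining such functions by inverting an Assouad embedding is due to Hajłasz [11], and it underlies Lemma 2. What we add is control of the entire fibers, which leads to the normal form (4).

The counting argument for Theorem 2 follows Yomdin's method of local polynomial approximation [14]. Theorem 4 uses the classical Hölder reparametrization of functions of finite $p$-variation [16]. Its necessity part is related to Picard's link between $p$-variation and box dimension [17].

## 8 Summary and Discussion

Every locally Hölder regularizer has a smooth surrogate whose landscape is topologically the original landscape plus a sum of squares. The worst-case cost is $r/\alpha$ parameters per coordinate, up to an additive two.

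These are existence and impossibility results, and we make no claim of computational efficiency. The parametrization is built from a fractal curve. Points with $V=0$ lying over the complement of $\Omega$ are stationary in $\xi$ for every smooth loss. Theorem 5 shows that spurious second-order stationary points are unavoidable even for some simple norms. It remains open to classify the non-separable discontinuous regularizers that have exact forms, and to close the gap of $2d$ in the parameter count.

## Appendix A Proofs

### A.1 Proof of Lemma 1

We have $Q(\psi,\xi)\ge P(\psi,K(\xi))$, with equality when $\xi\in\Xi(K(\xi))$. Since $K$ is continuous, parts (a) and (b) of Definition 2 hold for every form.

*Sufficiency.* Let $(\psi,\xi)$ be a local minimizer of $Q$ and put $\beta=K(\xi)$. By (A1), $\xi\in\Xi(\beta)$. Suppose that $(\psi_n,\beta_n)\to(\psi,\beta)$ with $P(\psi_n,\beta_n)<P(\psi,\beta)$. If $L$ or $R$ is continuous, then $\limsup R(\beta_n)\le R(\beta)$. By (A2′), there are $\xi_n\in\Xi(\beta_n)$ tending to $\xi$. Then $Q(\psi_n,\xi_n)<Q(\psi,\xi)$, a contradiction.

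*Necessity.* Let $\xi$ minimize $S$ on $K^{-1}(\beta)\cap B$, where $B$ is a closed ball centered at $\xi$. The function
$$\mu(\beta')=\min\{S(\xi'):\xi'\in B,\ K(\xi')=\beta'\}\in[0,\infty]$$
is lower semicontinuous, and $\mu(\beta)=S(\xi)$.

Let $f$ be bounded and upper semicontinuous, with $0\le f\le\mu$ and $f(\beta)=\mu(\beta)$. Hahn's insertion theorem gives a continuous $\ell$ with $f\le\ell\le\min(\mu,\sup f)$. For the loss $L=\sup f-\ell$ and $\lambda=1$, the point $\xi$ minimizes $Q$ on $B$. Taking $f=\mu(\beta)\mathbf 1_{\{\beta\}}$, exactness gives $S(\xi)=R(\beta)$. This is (A1).

Suppose (A2′) fails at $\xi$. After passing to a subsequence and shrinking $B$, the $\beta_n$ are distinct and $\Xi(\beta_n)\cap B=\emptyset$. Hence $\mu(\beta_n)>R(\beta_n)$. The numbers
$$y_n=\min\{\mu(\beta_n),\ \max(R(\beta_n),R(\beta))+1/n\}$$
satisfy $y_n>R(\beta_n)$ and $y_n\to R(\beta)$. Let $f$ equal $y_n$ at $\beta_n$, $R(\beta)$ at $\beta$, and zero elsewhere. For the resulting loss, $\xi$ is a local minimizer of $Q$ while $P(\beta_n)<P(\beta)$ for all $n$. This contradicts exactness. ∎

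### A.2 A Flatness Criterion

**Lemma 5.** *Let $N$ be closed, $p>r$, and $f$ a function that is $C^r$ off $N$. Suppose that on bounded sets*
$$|f(\xi)-f(\xi_0)|\lesssim|\xi-\xi_0|^p\quad(\xi_0\in N),\qquad |D^jf|\lesssim\operatorname{dist}(\cdot,N)^{p-j}\quad\text{off }N\quad(1\le j\le r).$$
*Then $f$ is $C^r$, and its derivatives vanish on $N$.*

*Proof.* The first bound gives $Df=0$ on $N$. If $D^jf=0$ on $N$ for some $1\le j<r$, the second bound gives $D^jf(\xi)=o(|\xi-\xi_0|)$ at each $\xi_0\in N$. Hence $D^{j+1}f=0$ on $N$. The second bound also gives continuity of these derivatives at $N$. ∎

### A.3 Proof of Lemma 2

By (2), $Z$ is closed. Off $Z$, define
$$I_n(\xi)=\int_{\mathbb R}x^n\,|\xi-E(x)|^{-3\gamma}\,dx\quad(n=0,1),$$
$$\sigma=I_0^{-1/(2\gamma)},\qquad k=I_1/I_0+b\,\sigma^{\gamma-1}w,$$
where $b$ is a large constant. On $Z$, put $\sigma=0$ and $k(E(x))=x$.

*(a).* Fix $\xi\notin Z$ and a nearest point $E(x_0)$. The triangle inequality and (2) give
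$$|\xi-E(x)|\asymp\rho+|x-x_0|^{1/\gamma}.$$
So the integrals converge and may be differentiated under the integral sign. At $\xi$, for $j\ge0$,
$$I_0\asymp\rho^{-2\gamma},\qquad|D^jI_0|\lesssim\rho^{-2\gamma-j},\qquad|D^j(I_1-x_0I_0)|\lesssim\rho^{-\gamma-j}.$$
It follows that $\sigma\asymp\rho$, $|D^j\sigma|\lesssim\rho^{1-j}$ and $|D^j(I_1/I_0-x_0)|\lesssim\rho^{\gamma-j}$.

Since $I_0$ decreases in $|w|$, we have $w\,\partial_w\sigma\ge0$. Therefore $\partial_wk\ge(b-C)\sigma^{\gamma-1}$ with $C$ independent of $b$. Fix $b=C+1$. As $|w|\le\rho$, we obtain $|D^j(k-x_0)|\lesssim\rho^{\gamma-j}$ for all $j\ge0$.

*(b).* For $\xi\notin Z$,
$$|k(\xi)-x|\le|k(\xi)-x_0|+|x_0-x|\lesssim\rho^\gamma+|x_0-x|\lesssim|\xi-E(x)|^\gamma.$$
For $\xi\in Z$, the claim follows from (2). In particular, $k$ is continuous.

*(c).* Put $\beta=k(z,w)$ and $\delta=|z-e(\beta)|$. Then $\delta\le\rho+C|x_0-\beta|^{1/\gamma}\lesssim\rho$. Conversely, integrating $\partial_wk\gtrsim|w|^{\gamma-1}$ and applying (b) at $(z,0)$ gives
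$$|w|^\gamma\lesssim|\beta-k(z,0)|\lesssim\delta^\gamma.$$
Thus $\rho\le\delta+|w|\lesssim\delta$.

*(d).* The lower bound on $\partial_wk$ shows that $k(z,\cdot)$ is an increasing bijection of $\mathbb R$. Hence $(z,w)\mapsto(z,k)$ is a homeomorphism, and each fiber is a continuous graph. The fiber over $\beta$ meets $Z$ only at $z=e(\beta)$. Elsewhere its slope is $|\nabla_zk|/\partial_wk\lesssim1$, so the graph is Lipschitz.

*(e).* The function $\sigma\asymp\rho$ has bounded gradient off $Z$, so it is Lipschitz. The remaining claims follow from Lemma 5 with $p=\gamma$. ∎

### A.4 Proof of Lemma 3

Write $z=(z_1,\dots,z_d)$ and $e(\beta)=(e(\beta_1),\dots,e(\beta_d))$. Put
$$\theta(\xi)=\Big(\sum_i\sigma(\xi_i)^\gamma+\Delta(K(\xi))\Big)^{1/\gamma}.$$
Fix a unit vector $\nu\in\mathbb R^m$ and a small $\varepsilon>0$. Until $\varepsilon$ is fixed, implied constants do not depend on it. For $t\ge\Delta(\beta)^{1/\gamma}$, define
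$$T_i(\beta,t)=e_{(\varepsilon^2t)^\gamma}(\beta_i)+\varepsilon\Delta(\beta)\,t^{1-\gamma}\nu.$$
Here the subscript on $e$ denotes mollification, and the second term is zero if $\Delta(\beta)=0$. By (1) with exponent $1/\gamma$,

$$|T(\beta,t)-e(\beta)|\lesssim\varepsilon t,\qquad|\partial_tT|\lesssim\varepsilon.\tag{5}$$

Set $U=z-T(K,\theta)$. This map is continuous, and it is $C^r$ where $\theta>0$.

*Size of $U$.* Lemma 2(a,c) gives $\theta\asymp|z-e(K)|+\Delta(K)^{1/\gamma}$. For small $\varepsilon$, (5) then yields

$$\theta^\gamma\asymp|U|^\gamma+\Delta(K).\tag{6}$$

In particular, $N=\{\theta=0\}$.

*Bijectivity.* By Lemma 2(d), $z$ is a global coordinate on each fiber of $K$. On the fiber, $\theta$ is the $\ell_\gamma$ norm of $(\sigma(\xi_1),\dots,\sigma(\xi_d),\Delta(\beta)^{1/\gamma})$, so it is uniformly Lipschitz in $z$. By (5), $U$ is the identity minus a contraction of $\mathbb R^{md}$, and hence a bijection. Thus $(K,U)$ is a homeomorphism.

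*Surjectivity of $DU$ on $\ker DK$.* Let $\theta>0$ and $\zeta\in\mathbb R^{md}$. Complete each $\zeta_i$ by the $w$-component $-\nabla_zk\cdot\zeta_i/\partial_wk$ if $\xi_i\notin Z$, and by zero otherwise. The resulting vector lies in $\ker DK$, depends linearly on $\zeta$, and has norm $\lesssim|\zeta|$. The derivative of $\theta$ along it is $O(|\zeta|)$, so that of $U$ is $\zeta+O(\varepsilon|\zeta|)$. This linear map of $\zeta$ is invertible for small $\varepsilon$.

*Surjectivity of $DK$.* Let $U=0$ and $\theta>0$. By (5) and Lemma 2(c), $\sigma(\xi_i)\lesssim\varepsilon\theta$. Hence $\Delta(K)\ge\theta^\gamma/2$ for small $\varepsilon$, and
$$|z_i-e(K_i)|\ge\varepsilon\theta/2-C\varepsilon^2\theta>0.$$
So no $\xi_i$ lies in $Z$, and $\partial_wk(\xi_i)>0$ for all $i$. We now fix $\varepsilon$ small enough for all of these steps. ∎

### A.5 Proof of Lemma 4

*Choice of the gauge.* Call $t\in(0,1]$ admissible at $\beta\in\Omega$ if the closed ball of radius $t$ about $\beta$ lies in $\Omega$ and $|D^nf|\le t^{\alpha-n}$ on it for all integers $n$ with $\alpha<n\le r$. Smaller radii are then admissible too. The supremum $a(\beta)$ of the admissible radii is locally bounded below by positive constants.

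Choose nonnegative smooth functions $\phi_l$, $l\ge1$, with compact supports in $\Omega$ and positivity sets covering $\Omega$. Scale them so that $\phi_l\le2^{-l-1}a$ and $\|\phi_l\|_{C^r}\le2^{-l}$. Then $\Delta=\sum_l\phi_l$ is a gauge, and $\Delta(\beta)$ is admissible at each $\beta\in\Omega$. If $\Omega=\emptyset$, then $\Delta=0$ for every $f$.

*Estimates for the coordinates.* All estimates from here on are on bounded sets, for $1\le j\le r$. By Lemma 2 and the chain rule, the $j$th derivatives of $K$, $\Delta(K)$ and $\theta^\gamma$ are $O(\theta^{\gamma-j})$. Hence $|D^j\theta|\lesssim\theta^{1-j}$ off $N$.

By (1), each term in the $j$th derivative of $e_{(\varepsilon^2\theta)^\gamma}(K_i)$ is $O(\theta^{1-n\gamma}\theta^{n\gamma-j})$ for some $1\le n\le j$. The $j$th derivative of $\Delta(K)\theta^{1-\gamma}$ is also $O(\theta^{1-j})$. Thus
$$|D^jU|\lesssim\theta^{1-j}\quad\text{off }N.$$
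For $\xi_0\in N$, Lemma 2(a,b) and the Lipschitz property of $\Delta$ give

$$|K(\xi)-K(\xi_0)|\lesssim|\xi-\xi_0|^\gamma,\qquad|U(\xi)|\lesssim\theta(\xi)\lesssim|\xi-\xi_0|.\tag{7}$$

Off $N$, the $j$th derivatives of $|U|^p$ and $\Delta(K)|U|^2$ are $O(\theta^{p-j})$ and $O(\theta^{\gamma+2-j})$, respectively. The same bounds hold for $j=0$. By (7) and Lemma 5, both functions are $C^r$.

*The mollified function.* The function $G(\beta,t)=f_t(\beta)$ is $C^r$ near each point with $t\ge0$ and $t+\Delta(\beta)>0$. There it satisfies
$$|D^nG|\lesssim(t+\Delta(\beta))^{\alpha-n}\qquad(1\le n\le r).$$
For $t>\Delta(\beta)$, this follows from (1). For $t\le\Delta(\beta)$, differentiate $f$ under the integral and use admissibility. In the remaining case $n=\alpha=1$, use the local Lipschitz bound.

By (6), each term in the $j$th derivative of $G(K,|U|^\gamma)$ off $N$ is
$$O(\theta^{\gamma(\alpha-n)}\theta^{n\gamma-j})=O(\theta^{\alpha\gamma-j}).$$
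By (1) and (7), the value of this function at $\xi$ differs from its value at $\xi_0\in N$ by $O(|\xi-\xi_0|^{\alpha\gamma})$. Lemma 5 applies because $\alpha\gamma>r$. ∎

### A.6 Proof of Theorem 2

Start with $[0,1]$. At stage $n\ge1$, remove an open middle interval of length $g_n=2^{-n}n^{-2}$ from each of the $2^{n-1}$ remaining intervals. The total length removed is $\pi^2/12<1$, so every stage is possible. Let $\mathcal C$ be the limiting Cantor set.

Let $(K,S)$ be any $C^r$ form of $R^\omega$, on $\mathbb R^M$ with $M$ arbitrary. The compact sets $K(\{S=0\}\cap[-l,l]^M)$, $l\in\mathbb N$, cover $\mathcal C^d$. By Baire's theorem, one of them contains the part of $\mathcal C^d$ lying in some product of intervals of a stage $n_0$. Fix this $l$.

For $n>n_0$, we can therefore choose $2^{(n-n_0)d}$ zeros of $S$ in $[-l,l]^M$ whose images lie in different products of stage-$n$ intervals. Along any path between two of these zeros, some coordinate of $K$ passes through the midpoint of a gap of length at least $g_n$. At that point,
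$$S\ge\eta_n:=\omega(g_n/2).$$

Divide $[-l,l]^M$ into $O(\eta_n^{-M/r})$ cubes, on each of which $S$ is within $\eta_n/3$ of a Taylor polynomial $\pi$ of degree at most $r-1$. Within such a cube, the set $\{\pi\le\eta_n/3\}$ contains all zeros of $S$, and $S<\eta_n$ on it. This semialgebraic set has a number of path components bounded in terms of $M$ and $r$ alone [15]. Each component contains at most one of the chosen zeros. Hence

$$2^{nd}\lesssim\omega(g_n/2)^{-M/r}\quad\text{for all large }n.\tag{8}$$

For $\omega(t)=t^\alpha$, this reads $2^{nd}\lesssim(2^nn^2)^{\alpha M/r}$, which proves (a).

For general $\omega$ and $r=1$, we use $g_n/2\ge8^{-n}$ in (8) to get $\omega(8^{-n})\lesssim2^{-nd/M}$. By monotonicity, $\omega(t)\lesssim t^{d/(3M)}$ near zero. This proves (b). ∎

### A.7 Proof of Theorem 3

*(a).* Take $K,S,V$ from Theorem 1. Let $\chi$ be smooth, zero outside $(1,3)$, strictly increasing on $[1,2]$ and strictly decreasing on $[2,3]$, with $\chi(2)=1$. Put
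$$G=\chi(S)\,S^{-1/q}K,$$
with $G=0$ where $S\le1$. Since $R$ is coercive, so is $S$. Thus $G$ is a compactly supported $C^r$ map.

Identify $\mathbb R^M\cup\{\infty\}$ with the unit sphere of $\mathbb R^{M+1}$ by stereographic projection, and set $G(\infty)=0$. Define
$$\tilde K(\xi)=|\xi|^{2/q}G(\xi/|\xi|),\qquad\tilde K(0)=0.$$
The $C^j$ statement follows from homogeneity and Lemma 5. For $q=1$ and $r\ge2$, the second derivative is bounded off the origin, so the first derivative is Lipschitz.

The fiber of $\tilde K$ over $0$ is a cone, so the only local minimizer of $|\xi|^2$ on it is $0$.

Let $\beta\ne0$. A direction $\xi/|\xi|$ occurs in the fiber over $\beta$ exactly when, at that direction, $K$ is a positive multiple of $\beta$ and $1<S<3$. The direction then determines $\xi$ continuously. A point $K$ of the ray through $\beta$ is determined by $R(K)=S-|V|^2$. So the values $(s,v)$ of $(S,V)$ identify the fiber homeomorphically with $\{1<s<3,\ |v|^2<s\}$. Applying $R$ to the equation $\tilde K(\xi)=\beta$ gives
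$$|\xi|^2=\frac{R(\beta)}{\chi(s)^q\,(1-|v|^2/s)}.$$
The only local minimizer is $(s,v)=(2,0)$, where the global minimum $R(\beta)$ is attained. It is the point
$$\xi=R(\beta)^{1/2}\,(K,V)^{-1}\big((2/R(\beta))^{1/q}\beta,\ 0\big),$$
where the second factor is regarded as a unit vector. This point depends continuously on $\beta$ and tends to $0$ as $\beta\to0$. Hence (A1) and (A2) hold, and Lemma 1 gives exactness.

*(b).* Let $B$ be the closed unit ball. For $t>0$,
$$\tilde K(tB)=\{R\le t^2\}=t^{2/q}\{R\le1\}.$$
Thus all Taylor terms of $\tilde K$ at $0$ of degree below $2/q$ vanish. With $n=\lceil2/q\rceil\le j$, we get $\tilde K=K_n+o(|\xi|^n)$ for a homogeneous polynomial map $K_n$ of degree $n$. The displayed identity then forces $n=2/q$. Dividing it by $t^n$ and letting $t\to0$ gives $K_n(B)=\{R\le1\}$. ∎

### A.8 Proof of Theorem 4

The implication (iii) ⇒ (i) is immediate.

**(i) ⇒ (ii).** Properness makes $R$, and hence each $R_i$, lower semicontinuous. The pair $(K_1,\ S+\sum_{i>1}K_i^2)$ is a proper $C^1$ form of $R_1$ plus a constant, and likewise for the other coordinates. So we may assume $d=1$.

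Choose $\xi(a)\in\Xi(a)$ for every $a$. If $y$ lies between $a$ and $a'$, then $K$ takes the value $y$ on the segment from $\xi(a)$ to $\xi(a')$. It follows that $R$ is bounded on each compact interval $I$. By properness, the points $\xi(a)$, $a\in I$, lie in a ball. Let $\Lambda>0$ be a Lipschitz constant of $S$ on that ball. The same segment argument gives

$$R(y)\le R(a)+\Lambda|\xi(a)-\xi(a')|\qquad(a,a'\in I,\ y\text{ between }a\text{ and }a').\tag{9}$$

In a partition of $I$, consider the intervals across which $R$ increases by more than $\eta$, where $0<\eta\le1$. By (9), the values of $\xi$ at their left endpoints are $\eta/\Lambda$-separated. Hence there are $O(\eta^{-M})$ such intervals. Decreases are counted in the same way using right endpoints. Summing over dyadic $\eta$ shows that $R$ has finite $p$-variation on $I$ for every $p>M$.

**(ii) ⇒ (iii).** First let $d=1$, and put $\alpha=1/p$.

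*Step 1: parametrizing the completed graph.* Let $v(a,b)$ be the supremum of the $p$th power partition sums of $R$ on $[a,b]$. Define $W(\beta)=\beta+v(0,\beta)$ for $\beta\ge0$ and $W(\beta)=\beta-v(\beta,0)$ for $\beta<0$. This function is strictly increasing, and superadditivity of $v$ gives
$$|a-b|\le|W(a)-W(b)|,\qquad|R(a)-R(b)|\le2|W(a)-W(b)|^\alpha.$$
In particular, $R$ has one-sided limits.

The function $W$ is continuous from a given side wherever $R$ is. By reflection, it suffices to check this for $v(0,\cdot)$ on $[0,\infty)$.

- From the left, moving the last point of a partition slightly changes its sum arbitrarily little.
- From the right, $\kappa(\delta)=\sup_{\beta<a<\beta+\delta}v(a,\beta+\delta)$ tends to $0$ with $\delta$. Otherwise $[\beta,\beta+1]$ would contain infinitely many disjoint intervals with $v$ bounded below. In a partition of $[0,\beta+\delta]$, the increment that passes $\beta$ changes by $o(1)$ if its right endpoint is replaced by $\beta$. Hence $v(0,\beta+\delta)\le v(0,\beta)+\kappa(\delta)+o(1)$.

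On $W(\mathbb R)$, put $g=W^{-1}$ and $h=R\circ W^{-1}$. Extend both continuously to the closure, and affinely across the complementary intervals. Then $g$ is a nondecreasing Lipschitz surjection of $\mathbb R$, and $h$ is globally $\alpha$-Hölder.

The fiber $g^{-1}(\beta)$ is $[W(\beta-),W(\beta+)]$. If $W$ jumps on one side of $\beta$, then so does $R$, and by lower semicontinuity the corresponding limit of $R$ exceeds $R(\beta)$. So $h$ is strictly decreasing on $[W(\beta-),W(\beta)]$ and strictly increasing on $[W(\beta),W(\beta+)]$. Its only local minimizer on the fiber is $W(\beta)$, with value $R(\beta)$.

*Step 2: smoothing.* Apply Lemmas 3 and 4 with $d=1$ and $\Delta=0$. Write $x=k(\xi)$ and $t=|U(\xi)|^\gamma$. For any constant $A$, the functions
$$\tilde K=g_t(x),\qquad\tilde S=h_t(x)+At^\alpha$$
are $C^r$.

Let $0\le t'<t$ and $s=t-t'$. Monotonicity of $g$ gives $g_{t'}(x-s)\le g_t(x)\le g_{t'}(x+s)$. Hence some $x'$ with $|x'-x|\le s$ satisfies $g_{t'}(x')=g_t(x)$. Integrating (1) along the segment from $(x',t')$ to $(x,t)$ gives
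$$|h_t(x)-h_{t'}(x')|\le C(t^\alpha-t'^\alpha).$$
Take $A=C+1$. Then the move from $(x,t)$ to $(x',t')$ stays in the fiber and lowers $\tilde S$ by at least $t^\alpha-t'^\alpha$.

Letting $t'\uparrow t$ shows that there are no local minimizers on fibers with $t>0$. Taking $t'=0$ shows that $\tilde S\ge R(\tilde K)+t^\alpha$ and that $x$ is within distance $t$ of $g^{-1}(\tilde K)$. Thus $(\tilde K,\tilde S)$ is a proper form of $R$. By Step 1, its only local minimizer on the fiber over $\beta$ is $(k,U)^{-1}(W(\beta),0)$. This gives (A1).

If $\beta_n\to\beta$ and $\limsup R(\beta_n)\le R(\beta)$, then $R$ is continuous at $\beta$ from each side that contains infinitely many $\beta_n$. Hence $W(\beta_n)\to W(\beta)$, which gives (A2′).

*Step 3: several coordinates.* Take the product of the scalar parametrizations and add the penalties. Properness and (A1) are inherited. If $\beta_n\to\beta$ and $\limsup R(\beta_n)\le R(\beta)$, lower semicontinuity forces $R_i(\beta_{n,i})\to R_i(\beta_i)$ for every $i$. So (A2′) is inherited too, and Lemma 1 applies. ∎

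### A.9 Proof of Theorem 5

**(i) ⇒ (ii), (iii).** Let the $A_i$ have size $n\times n$. For $X\in\mathbb R^{n\times n}$, put $K_i(X)=\operatorname{tr}(A_iXX^\top)$ and $S(X)=\operatorname{tr}(XX^\top)$. The semidefinite program $R(\beta)=\max_{g\in B^\circ}g\cdot\beta$ is bounded and strictly feasible. By duality,
$$R(\beta)=\min\{\operatorname{tr}Y:Y\succeq0,\ \operatorname{tr}(A_iY)=\beta_i\text{ for all }i\}.$$
This proves (ii).

For convex $L$, we have $Q(X)=\Phi(XX^\top)$ with $\Phi$ convex. Let $X$ be second-order stationary and put $G=\nabla\Phi(XX^\top)$. Stationarity gives $GX=0$, so $G=0$ if $X$ is invertible. Otherwise, choose a unit vector $v$ with $Xv=0$. For every $y$,
$$Q(X+tyv^\top)=\Phi(XX^\top+t^2yy^\top),$$
so $y^\top Gy\ge0$. In both cases $G\succeq0$ and $\operatorname{tr}(GXX^\top)=0$. Therefore $XX^\top$ minimizes $\Phi$ over the positive semidefinite cone, which proves (iii).

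**(ii) ⇒ (i).** By Theorem 3(b), $\{R\le1\}$ is the image of the unit ball under a map $\xi\mapsto(\xi^\top A_i\xi)_i$. Its polar is $\{g:\sum_ig_iA_i\preceq I\}$.

**(iii) ⇒ (i).** Choose $\xi_0\in\Xi(0)$. Since $S\ge0$ and $S(\xi_0)=0$, we have $|K(\xi)|\lesssim S(\xi)=O(|\xi-\xi_0|^2)$. So $DS$ and $DK$ vanish at $\xi_0$. Put $A_0=\nabla^2S(\xi_0)$ and $A_i=\nabla^2K_i(\xi_0)$. For $L(\beta)=\frac12|\beta-g|^2$ and $\lambda=1$,
$$\nabla Q(\xi_0)=0,\qquad\nabla^2Q(\xi_0)=A_0-\sum_ig_iA_i.$$
If $g\in B^\circ$, then $S-g\cdot K\ge0$, so this matrix is positive semidefinite. Conversely, if the matrix is positive semidefinite, (iii) shows that $0$ minimizes $P$. This means $g\in\partial R(0)=B^\circ$. Hence
$$B^\circ=\Big\{g:A_0-\sum_ig_iA_i\succeq0\Big\}.$$
Since $0$ is interior to $B^\circ$, we have $A_0\succeq0$ and $\ker A_0\subset\ker A_i$ for all $i$. Restricting to the range of $A_0$ and conjugating by $A_0^{-1/2}$ gives (i). ∎
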